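\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\def\QED{\hspace*{\fill}\mbox{\rule[0pt]{0.7em}{0.7em}}}
\def\osc{{\rm osc}}
\def\one{\mathbf{1}}

\title{\bf Distributed Blind Calibration from Finely Sampled Signals: A Brownian Threshold for the Benefit of Connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The gradient algorithm of Stankovi\'c, Stankovi\'c and Johansson calibrates sensor gains and offsets by driving neighboring outputs together. This paper asks whether more communication makes it calibrate faster. The setting is a constant step size below an explicit bound, a bounded signal, no additive noise, heterogeneous sensors, a directed graph with a spanning tree, and i.i.d.\ link outages that preserve the left null vector of the Laplacian. It is proved that the outputs always synchronize, whereas calibration is achieved from every initial time and state if and only if the signal has infinite quadratic variation. The network is then fixed, and a signal with Hurst index $H$ (a smooth bounded increasing function of a stationary Gaussian process or, for $H=1$, a smooth periodic function) is sampled with period $h\to0$. A limit equation for the error is derived, in which the Laplacian enters through a function that behaves like the power $1-2H$. For undirected networks it follows that the limiting calibration time is nonincreasing in every link weight if $H<1/2$, independent of the graph and of the step size if $H=1/2$, and nondecreasing in every link weight if $H>1/2$. In the last case packet losses accelerate calibration.
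\end{abstract}

\section{Introduction}

In \emph{blind macro-calibration}, sensors with unknown gains and offsets observe a common unknown signal and adjust themselves until their characteristics agree. Stankovi\'c, Stankovi\'c and Johansson \cite{ssj} introduced a distributed gradient algorithm for this task, in which a node only compares its current output with those of its neighbors. They proved convergence for i.i.d.\ and mixing signals. Asynchronous versions and further developments are described in \cite{async,survey}. In this theory the statistics of the signal are fixed and the step size is small, so that the algorithm sees the signal through its averages. The discussion of the rate in \cite[Section 4.3]{ssj} accordingly reaches the conclusion familiar from consensus theory \cite{osfm}: a better connected network converges faster.

Sensors, however, can often exchange many messages before the measured quantity changes appreciably. A network can then keep its outputs together by continually readjusting its parameters, without ever equalizing its gains. The better it does so, the less disagreement is left to learn from. This raises a question which appears not to have been asked: \emph{when does more communication actually speed up calibration?}

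We show that the answer depends on the roughness of the signal. Throughout, the step size is constant and satisfies an explicit bound, the signal is bounded, and there is no additive noise. Random outages are allowed if they preserve the left null vector of the Laplacian. This covers symmetric outages on undirected graphs, and arbitrary i.i.d.\ outages when there is a reference sensor. We first prove that calibration from every initial time and state is \emph{equivalent} to $\sum_t(x(t+1)-x(t))^2=\infty$ (Theorem~1). We then fix the network and let the sampling period tend to zero. For any directed graph with a spanning tree, and without assuming that the sensors are nearly identical, we obtain a \emph{limit equation} for the error (Theorem~2). For two standard classes of signals with Hurst index $H$, the Laplacian enters this equation through the function
\[
\psi_H(a)=\frac{a^2}{2}\sum_{k\ge1}k^{2H}(1-a)^{k-1}\sim\frac{\Gamma(2H+1)}{2}\,a^{1-2H}\qquad(a\downarrow0).
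\]
In particular, $\psi_{1/2}(a)=1/2$ and $\psi_1(a)=1/a-1/2$. The main result (Theorem~3) is the resulting \emph{trichotomy} for undirected networks. In the limit, an added link can only help if $H<1/2$, has no effect if $H=1/2$, and can only harm if $H>1/2$. With a reference sensor and $H=1/2$, even the distance of a node from the reference is irrelevant in the limit (Corollary~2).

Several ingredients have precedents. For a single gradient adaptive filter, Sondhi and Mitra \cite{sm} showed that an excessive gain slows convergence, and conditions for convergence without persistent excitation are studied in \cite{bo}. A matrix-weighted average similar to our conserved quantity appears in matrix-scaled consensus \cite{trinh}. Our moving coordinates are Kato's parallel transport \cite{kato}. For smooth driving, the adiabatic expansion of Avron, Fraas, Graf and Grech \cite[Theorem 6]{afgg} contains the inverse of the generator, and the term $1/a$ in $\psi_1$ is its discrete-time counterpart. That frequent corrections may either slow or accelerate a decay, depending on a spectrum, is known in physics as the Zeno and anti-Zeno effects \cite{kk}. To our knowledge, the exact criterion for heterogeneous directed networks, the limit equation for rough signals and random links, and the threshold $H=1/2$ for the effect of connectivity are new.

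Section 2 states the model. Section 3 treats arbitrary bounded signals. Section 4 contains the limit equation, the trichotomy, and a consequence for the instrumental variable algorithm of \cite{ssj}. Section 5 treats networks with a reference sensor, and Section 6 gives examples. The lemmas are proved in the Appendix.

\subsection{Notation and some Definitions}

$|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the induced operator norm, and $\|\xi\|_2=(E\{|\xi|^2\})^{1/2}$. The vector of ones is $\one$, and $\osc(z)=\max_iz_i-\min_iz_i$. For symmetric operators, $\preceq$ is the positive semidefinite order. A prime on a function denotes its derivative, $\Gamma$ is Euler's function, and $\mu(\varphi)=\int\varphi\,d\mu$. Positive constants $c,C$ may change from line to line. They may depend on the sensors, the network, the parameters of the algorithm and the interval $\mathcal J$ below, but not on time or on the particular signal.

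A center node of a digraph is one from which all nodes are reachable. We use the following standard facts about the Laplacian $\bar L$ of a digraph with a spanning tree (see, \emph{e.g.}, \cite{rb,bp}). Its kernel is $\mathbb R\one$. There is a unique $\pi$ with $\pi^T\bar L=0$ and $\pi^T\one=1$; it is positive on the center nodes and zero elsewhere. The center nodes are strongly connected and receive no messages from other nodes. The submatrix $\bar L_{22}$ belonging to the other nodes has a nonnegative inverse.

\section{Problem Formulation and the Algorithm}

There are $n\ge2$ sensors. When the signal has the value $x$, sensor $i$ reads $y_i(x)=\alpha_ix+\beta_i$, where $\alpha_i\ne0$, and produces the output $z_i=a_iy_i(x)+b_i$. With $\theta_i=[a_i\;\;b_i]^T$, its equivalent gain and offset are the entries of
\[
M_i\theta_i,\qquad M_i=\begin{bmatrix}\alpha_i&0\\ \beta_i&1\end{bmatrix}.
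\]
Let $\gamma_{ij}(t)\ge0$ be the weight that node $i$ gives to node $j$ at time $t$; it is zero if the link is absent or the message is lost. The recursions of \cite{ssj} are
\begin{equation}\label{alg}
\theta_i(t+1)=\theta_i(t)+\delta\sum_{j\ne i}\gamma_{ij}(t)\,(z_j(t)-z_i(t))\begin{bmatrix}y_i(x(t-d))\\1\end{bmatrix}.
\end{equation}
The \emph{gradient algorithm} has $d=0$, and the \emph{instrumental variable algorithm} has $d\ge1$. The signal is given for $t\ge-d$. We put $\Delta_t=x(t+1)-x(t)$, and $\Delta_t=0$ for $t<-d$.

Let $Y(x)$ be the $n\times2n$ block diagonal matrix with blocks $[y_i(x)\;\;1]$. Put $r_i(x)=(1+y_i(x)^2)^{1/2}$ and $R(x)={\rm diag}\{r_i(x)\}$, so that $YY^T=R^2$. Let $L(t)$ be the Laplacian, with $L_{ij}(t)=-\gamma_{ij}(t)$ for $i\ne j$ and $L(t)\one=0$. Then (\ref{alg}) reads
\begin{equation}\label{comp}
\theta(t+1)=[I-\delta\,Y(x(t-d))^TL(t)Y(x(t))]\,\theta(t).
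\end{equation}
We make the following assumptions.

A1) $\{L(t)\}$ is i.i.d., takes finitely many values, and is independent of the signal. The graph of $\bar L=E\{L(t)\}$, with weights $\bar\gamma_{ij}=E\{\gamma_{ij}(t)\}$, has a spanning tree.

A2) $\pi^TL(t)=0$ with probability one (w.p.1).

A3) The signal takes values in a compact interval $\mathcal J$, and $\delta L_{ii}(t)r_i(x)^2<1$ w.p.1 for all $i$ and all $x\in\mathcal J$.

Assumption A2) holds on any graph without outages, and on undirected graphs whose links fail in both directions together. It also holds for arbitrary outages when one node is a reference that is never updated, because $\pi$ is then concentrated on that node.

The calibrated states form the plane $\mathcal C=\{\theta:M_1\theta_1=\dots=M_n\theta_n\}$. Define
\[
\mathcal E=\Big\{\theta:\sum_i\pi_iM_i^{-T}\theta_i=0\Big\},
\]
\[
\mathcal S(x)=\{\theta\in\mathcal E:Y(x)\theta\in\mathbb R\one\},\qquad
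\mathcal F(x)=\{Y(x)^Tv:\pi^Tv=0\},
\]
and $T_t(x)=I-\delta Y(x)^TL(t)Y(x)$. The \emph{slow} space $\mathcal S(x)$ consists of the errors that are invisible while the signal equals $x$. The \emph{fast} space $\mathcal F(x)$ contains the corrections made by the gradient algorithm.

\begin{lemma}\label{l:geo}
Let A1) and A2) be satisfied.

a) $\mathbb R^{2n}=\mathcal C\oplus\mathcal E$. Recursion (\ref{comp}) fixes every point of $\mathcal C$ and leaves $\mathcal E$ invariant.

b) $\mathcal E=\mathcal S(x)\oplus\mathcal F(x)$. The projection $P(x)$ of $\mathcal E$ onto $\mathcal S(x)$ along $\mathcal F(x)$ is smooth in $x$ and depends only on the sensors and on $\pi$. The matrix $T_t(x)$ is the identity on $\mathcal S(x)$ and leaves $\mathcal F(x)$ invariant.

c) $P'(x)$ is injective on $\mathcal S(x)$.
\end{lemma}

The only calibrated state to which $\theta(t)$ can converge is therefore the $\mathcal C$-component $\theta^*$ of its initial value. The \emph{calibration error} is $\tilde\theta(t)=\theta(t)-\theta^*\in\mathcal E$. We write $\tilde\theta(t)=\Pi(t,t_0)\tilde\theta(t_0)$, where $\Pi(t,t_0)$ is an operator on $\mathcal E$.

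\section{Convergence Analysis: Arbitrary Bounded Signals}

In this section the signal is deterministic, and expectations refer to the outages. We first choose coordinates in which the slow and fast spaces do not move. Fix $x^\circ\in\mathcal J$, put $P_0=P(x^\circ)$, and solve
\[
U'=(P'P-PP')U,\qquad U(x^\circ)=I.
\]
Then $U(x)$ is invertible and $P(x)U(x)=U(x)P_0$ \cite[Section II.4.2]{kato}. Differentiating $P^2=P$ shows that $P'$ maps $\mathcal S$ into $\mathcal F$ and $\mathcal F$ into $\mathcal S$. Hence, with respect to $\mathcal S(x^\circ)\oplus\mathcal F(x^\circ)$,
\begin{equation}\label{blocks}
U^{-1}P'U=\begin{bmatrix}0&B_1(x)\\B_2(x)&0\end{bmatrix},\qquad
U^{-1}T_tU=\begin{bmatrix}I&0\\0&N_t(x)\end{bmatrix}.
\end{equation}
Notice that $U$, $B_1$ and $B_2$ depend on the network only through $\pi$. Put
\[
\bar N(x)=E\{N_t(x)\},\qquad A(x)=I-\bar N(x),\qquad
\begin{bmatrix}q_t\\p_t\end{bmatrix}=U(x(t))^{-1}\tilde\theta(t).
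\]

\begin{lemma}\label{l:fast}
Let A1)--A3) be satisfied. The eigenvalues of $A(x)$ are the nonzero eigenvalues of $\delta R(x)^2\bar L$. There are $\varrho\in(0,1)$ and smooth matrices $\Lambda(x)\succeq I$ such that the norms $|p|_x=(p^T\Lambda(x)p)^{1/2}$ satisfy $E\{|N_t(x)p|_x^2\}\le\varrho^2|p|_x^2$ on $\mathcal J$. In particular, $\|\bar N(x)^k\|\le C\varrho^k$.
\end{lemma}

Let $D_t=x(t)-x(t-d)=\sum_{j=1}^d\Delta_{t-j}$ and $\varepsilon_t=\sum_{j=0}^d|\Delta_{t-j}|$.

\begin{lemma}\label{l:exp}
Let A1)--A3) be satisfied. With all matrices evaluated at $x(t)$,
\begin{align}
q_{t+1}&=q_t+B_1[\Delta_tN_t-D_t(I-N_t)]p_t-\tfrac12\Delta_t^2B_1B_2q_t
+O(\varepsilon_t^2|p_t|+\varepsilon_t^3|q_t|),\label{slow}\\
p_{t+1}&=N_tp_t-\Delta_tB_2q_t+O(\varepsilon_t|p_t|+\varepsilon_t^2|q_t|).\label{fast}
\end{align}
\end{lemma}

The next estimate involves only the squares of the increments, and not the total variation of the signal. This is what makes rough signals tractable.

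\begin{lemma}\label{l:apriori}
Let A1)--A3) be satisfied, let $(q_{t_0},p_{t_0})$ be deterministic with $|q_{t_0}|,|p_{t_0}|\le1$, and put $\phi_t=(E\{|p_t|^2_{x(t)}\})^{1/2}$. Then, for $t\ge t_0$,
\begin{gather}
\phi_{t+1}\le\varrho\phi_t+C\varepsilon_t(\phi_t+\|q_t\|_2),\qquad
\|q_{t+1}-q_t\|_2\le C(\varepsilon_t\phi_t+\varepsilon_t^2\|q_t\|_2),\label{step}\\
E\Big\{\max_{t_0\le u\le t}|q_u|^2\Big\}+\sum_{u=t_0}^t\phi_u^2\le C\exp\Big(C\sum_{u=t_0}^{t-1}\varepsilon_u^2\Big).\label{apriori}
\end{gather}
\end{lemma}

We can now determine which signals calibrate the network. Let $Q(t_0,t)=\sum_{u=t_0}^{t-1}\Delta_u^2$ be the \emph{quadratic variation} of the signal.

\begin{theorem}\label{t:qv}
Let A1)--A3) be satisfied, with $d=0$ and a deterministic signal. Then
\begin{equation}\label{qvrate}
E\{\|\Pi(t,t_0)\|^2\}\le Ce^{-cQ(t_0,t)}.
\end{equation}
If $Q(0,\infty)=\infty$, then $\Pi(t,t_0)\to0$ in the mean square sense and w.p.1, for every $t_0$. If $Q(0,\infty)<\infty$, then for all sufficiently large $t_0$ it does not tend to zero even in probability. In both cases the outputs synchronize: $z_i(t)-z_j(t)\to0$ in the mean square sense and w.p.1.
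\end{theorem}
{\bf Proof:} Let $z(t)=Y(x(t))\tilde\theta(t)$ and $g(t)=Y'\tilde\theta(t)$ be the outputs and gains of the error. Subtracting $\theta^*$ does not change the differences between outputs. Square (\ref{alg}), and use $2z_i(z_j-z_i)=z_j^2-z_i^2-(z_j-z_i)^2$, the Cauchy--Schwarz inequality and A3). This gives
\begin{equation}\label{energy}
|\tilde\theta_i(t+1)|^2\le|\tilde\theta_i(t)|^2-\delta\sum_jL_{ij}(t)z_j(t)^2-c\sum_j\gamma_{ij}(t)(z_j(t)-z_i(t))^2.
\end{equation}

Splitting the nodes into center nodes and the rest makes $\Pi$ block lower triangular, with blocks $\Pi_{11},\Pi_{21},\Pi_{22}$. The block $\Pi_{11}$ describes the center nodes alone; for it take the weights $\omega_i=\pi_i$. The block $\Pi_{22}$ describes the whole network with zero errors at the center nodes; for it take the weights $\omega^T=\one^T\bar L_{22}^{-1}>0$ on the other nodes. In either case put $W_t=\sum_i\omega_iE\{|\tilde\theta_i(t)|^2\}$.

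Recall that $L(t)$ is independent of $z(t)$. After weighting and averaging, the middle term on the right of (\ref{energy}) vanishes in the first case, and the last term controls $\osc(z(t))^2$ by strong connectivity. In the second case the middle term becomes $-\delta E\{|z(t)|^2\}$. In both cases, with the oscillation taken over the network in question,
\begin{equation}\label{diss}
W_{t+1}\le W_t-cE\{\osc(z(t))^2\}.
\end{equation}
Next, $z(t+1)=[I-\delta R(x(t))^2L(t)]z(t)+\Delta_tg(t+1)$, and the matrix in brackets is stochastic by A3). Hence
\[
|\Delta_t|\,\osc(g(t+1))\le\osc(z(t))+\osc(z(t+1)).
\]
Since $\mathcal C\cap\mathcal E=\{0\}$, we have $|\theta|\le C[\osc(Y'\theta)+\osc(Y(x)\theta)]$ on $\mathcal E$, uniformly on $\mathcal J$. Together with (\ref{diss}) this gives
\[
\Delta_t^2W_{t+2}\le\Delta_t^2W_{t+1}\le C(W_t-W_{t+2}).
\]
The increments are bounded, so $W_{t+2}\le e^{-c\Delta_t^2}W_t$. Iterate over the even or the odd times, whichever carry more quadratic variation. This proves (\ref{qvrate}) for $\Pi_{11}$ and $\Pi_{22}$.

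Now cut $[t_0,t]$ at times $t_0<t_1<\dots<t_m=t$, ending each interval as soon as its quadratic variation reaches one. Each interval has bounded quadratic variation, and $m\le Q(t_0,t)+1$. In the identity
\[
\Pi_{21}(t,t_0)=\sum_{l<m}\Pi_{22}(t,t_{l+1})\,\Pi_{21}(t_{l+1},t_l)\,\Pi_{11}(t_l,t_0)
\]
the three factors are independent, and the middle one is bounded in mean square by (\ref{apriori}). This proves (\ref{qvrate}), after decreasing $c$.

If $Q(0,\infty)=\infty$, continue the partition indefinitely. By (\ref{apriori}), (\ref{qvrate}) and independence, $E\{\max_{t_l\le t\le t_{l+1}}\|\Pi(t,t_0)\|^2\}\le Ce^{-cl}$. This is summable, so the error tends to zero in both senses, and so do the output differences.

If $Q(0,\infty)<\infty$, then $\sum_tE\{|p_t|^2\}<\infty$ by (\ref{apriori}). The outputs synchronize because $\osc(z(t))\le C|p_t|$. Finally, let $Q(t_0,\infty)\le1$, $p_{t_0}=0$ and $|q_{t_0}|=1$. Lemma~\ref{l:apriori} gives $\phi_{t+1}\le\varrho\phi_t+C|\Delta_t|$, whence $\sum_t\phi_t^2\le CQ(t_0,\infty)$. It follows that $\sum_t\|q_{t+1}-q_t\|_2\le CQ(t_0,\infty)$. For large $t_0$ this is less than $1/4$, and then $\inf_t|q_t|\ge1/2$ with probability at least $1/2$. \QED

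\textbf{Remark 1} Output synchronization therefore does not imply calibration. For $0<\beta<1$, the signal $x(t)=\sin(t^\beta)$ sweeps $[-1,1]$ infinitely often, so the data determine all relative gains and offsets. Nevertheless, it satisfies the criterion of Theorem~\ref{t:qv} only when $\beta\ge1/2$.

\section{Convergence Rate: Finely Sampled Signals}

Theorem~\ref{t:qv} shows that the algorithm measures time by quadratic variation. We now find how its speed on this clock depends on the network.

\subsection{The Limit Equation}

Consider a family of signals, possibly random, indexed by $h\to0$. The sensors, the network and $\delta$ are fixed, and $\{L(t)\}$ is independent of the whole family.

A4) There are positive numbers $v_h\to0$, numbers $\kappa_0=1,\kappa_1,\kappa_2,\ldots$ in $[-1,1]$, and nonnegative measures $\mu_\tau$ on $\mathcal J$ (possibly random, measurable in $\tau$, with masses bounded by a constant) such that, with $t_h(\tau)=\lfloor\tau/v_h\rfloor$,
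\[
\max_{t\le t_h(\tau)}|\Delta_t|\to0,\qquad
\sum_{0\le t<t_h(\tau)}\varphi(x(t))\Delta_t\Delta_{t-k}\to\kappa_k\int_0^\tau\mu_s(\varphi)\,ds
\]
in probability, for all $\tau>0$, $k\ge0$ and continuous $\varphi$.

Thus $\kappa_k$ is the correlation of the increments at lag $k$. We shall use two signal models, with sampling period $h$ and Hurst index $H$.

S1) ($0<H<1$) $x(t)=\chi(Z(ht))$. Here $Z$ is a centered stationary Gaussian process with continuous paths, its covariance tends to zero at infinity, and $E\{(Z(u)-Z(0))^2\}\sim|u|^{2H}$ as $u\to0$. The function $\chi:\mathbb R\to\mathcal J$ is $C^2$, with $\chi'>0$ and $\chi',\chi''$ bounded.

S2) ($H=1$) $x(t)=X(ht)$, where $X:\mathbb R\to\mathcal J$ is a nonconstant $C^1$ function with period one.

The covariance $\frac12e^{-|u|^{2H}}$ is an example of S1). For $H=1/2$ it gives the Ornstein--Uhlenbeck process.

\begin{lemma}\label{l:signals}
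Models S1) and S2) satisfy A4) with $v_h=h^{2H}$ and
\begin{equation}\label{kappa}
\kappa_k=\tfrac12\left(|k+1|^{2H}-2k^{2H}+|k-1|^{2H}\right).
\end{equation}
Writing $\hat\varphi=(\varphi\circ\chi)\chi'^2$, one has
\[
\mu_\tau(\varphi)=\begin{cases}
\hat\varphi(Z(0)),&H<1/2,\\
\hat\varphi(Z(\tau)),&H=1/2,\\
E\{\hat\varphi(Z(0))\},&1/2<H<1,\\
\int_0^1\varphi(X(u))X'(u)^2du,&H=1.
\end{cases}
\]
\end{lemma}

For $|1-a|<1$ define
\begin{equation}\label{psi}
\psi(a)=\frac12+\sum_{k\ge1}\Big[\kappa_k(1-a)-a\sum_{j=1}^d\kappa_{|k-j|}\Big](1-a)^{k-1}.
\end{equation}
By Lemma~\ref{l:fast} the series converges with $A(x)$ in place of $a$. Let $S(\tau)$ solve
\begin{equation}\label{ode}
\frac{dS}{d\tau}=-\mu_\tau(G)S,\qquad S(0)=I,\qquad G(x)=B_1(x)\,\psi(A(x))\,B_2(x).
\end{equation}

\begin{theorem}\label{t:limit}
Let A1)--A4) be satisfied, let $d\ge0$, and put $\hat\Pi(t)=U(x(t))^{-1}\Pi(t,0)U(x(0))$. Then, for every $\tau_0>0$, in probability as $h\to0$,
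\[
\sup_{0\le\tau\le\tau_0}\|P_0\hat\Pi(t_h(\tau))-S(\tau)P_0\|\to0,\qquad
(I-P_0)\hat\Pi(t_h(\tau_0))\to0.
\]
\end{theorem}
{\bf Proof:} Every sequence $h\to0$ has a subsequence along which the limits in A4) hold w.p.1 for all $k$, all rational $\tau$ and a countable dense set of $\varphi$. They then hold for all $\tau$ and $\varphi$, because $2|\Delta_t\Delta_{t-k}|\le\Delta_t^2+\Delta_{t-k}^2$. By conditioning, we may therefore assume that the signals are deterministic. In this proof constants may also depend on $\tau_0$ and on the bound for the masses.

Fix $(q_0,p_0)$ with $|q_0|,|p_0|\le1$, and consider times $t\le t_h(\tau_0)$. We have $\bar\varepsilon=\max_t\varepsilon_t\to0$, and $\sum_t\varepsilon_t^2\le C$ for small $h$. Lemma~\ref{l:apriori} gives
\begin{equation}\label{bounds}
\|q_t\|_2\le C,\quad\sum_t\phi_t^2\le C,\quad\|q_{t+1}-q_t\|_2\le C\bar\varepsilon,\quad\phi_t\le C(\varrho^t+\bar\varepsilon).
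\end{equation}
The last inequality proves the second assertion.

We next eliminate the fast variable. The vectors $w_t=[N_t(x(t))-\bar N(x(t))]p_t$ are martingale differences, with $\|w_t\|_2\le C\phi_t$. Fix an integer $m$ and let $t\ge m$. For $t-m\le u<t$, both $|x(u)-x(t)|$ and $\|q_u-q_t\|_2$ are at most $Cm\bar\varepsilon$. Iterating (\ref{fast}) $m$ times, with all matrices evaluated at $x(t)$, we obtain
\begin{equation}\label{iter}
p_t=\bar N^mp_{t-m}-\sum_{k=1}^m\Delta_{t-k}\bar N^{k-1}B_2q_t+\sum_{k=1}^m\bar N^{k-1}w_{t-k}+e_t,
\end{equation}
where $\|e_t\|_2\le C_m\bar\varepsilon\sum_{k=1}^m(\phi_{t-k}+\varepsilon_{t-k})$. Define the deterministic matrices
\[
F_t=B_1(\Delta_t\bar N-D_tA),\qquad
\mathcal G_t=\tfrac12\Delta_t^2B_1B_2+F_t\sum_{k\ge1}\Delta_{t-k}\bar N^{k-1}B_2,
\]
and notice that $\|F_t\|\le C\varepsilon_t$. By (\ref{slow}) and (\ref{iter}), the vector $q_{t+1}-q_t+\mathcal G_tq_t$ consists of three kinds of terms.
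\begin{itemize}
\item[1)] The term $F_t\bar N^mp_{t-m}$, and the part of $\mathcal G_tq_t$ with $k>m$. By the Cauchy--Schwarz inequality and (\ref{bounds}), their $\|\cdot\|_2$ norms sum over $t$ to at most $C\varrho^m$.
\item[2)] The term $F_te_t$, the remainder in (\ref{slow}), and all terms with $t<m$. In the same way, their norms sum to at most $C_m\bar\varepsilon$.
\item[3)] The terms $(\Delta_t+D_t)B_1w_t$ and $F_t\bar N^{k-1}w_{t-k}$, $1\le k\le m$. Summed over $t$, they form $m+1$ martingales, each with variance at most $C\bar\varepsilon^2\sum_t\phi_t^2$.
\end{itemize}
Apply Doob's inequality to the martingales, and let first $h\to0$ and then $m\to\infty$. We obtain
\[
\max_t\Big|q_t-q_0+\sum_{u<t}\mathcal G_uq_u\Big|\to0\quad\mbox{in mean square}.
\]
Moreover, $\|\mathcal G_t\|\le C\sum_{k\ge0}\varrho^k\Delta_{t-k}^2$, so A4) implies
\begin{equation}\label{lip}
\limsup_{h\to0}\sum_{t_h(\tau_1)\le t<t_h(\tau_2)}\|\mathcal G_t\|\le C(\tau_2-\tau_1).
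\end{equation}
Let $\bar q_{t+1}=(I-\mathcal G_t)\bar q_t$, $\bar q_0=q_0$. Gronwall's inequality gives $\max_t|q_t-\bar q_t|\to0$ in mean square.

It remains to identify the limit of $\bar q$. The matrix $\mathcal G_t$ is a geometrically dominated series of terms $\varphi(x(t))\Delta_{t-j}\Delta_{t-k}$ with continuous matrix coefficients $\varphi$. After a shift of the time index, A4) and uniform continuity show that the sum of such a term over $t<t_h(\tau)$ tends to $\kappa_{|k-j|}\int_0^\tau\mu_s(\varphi)ds$. Comparison with (\ref{psi}) gives
\begin{equation}\label{gen}
\sum_{t<t_h(\tau)}\mathcal G_t\to\int_0^\tau\mu_s(G)\,ds.
\end{equation}
By (\ref{lip}), every sequence of the functions $\tau\mapsto\bar q_{t_h(\tau)}$ has a subsequence converging uniformly to a Lipschitz function $q(\tau)$. Approximating $q$ by step functions and using (\ref{lip}) and (\ref{gen}), we get $q(\tau)=q_0-\int_0^\tau\mu_s(G)q(s)ds$. Hence $q(\tau)=S(\tau)q_0$. \QED

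\subsection{Influence of Connectivity}

Let $\psi_H$ denote the function (\ref{psi}) for $d=0$ and the correlations (\ref{kappa}). Since adding a link changes the eigenvectors of $A(x)$, we need monotonicity of $\psi_H$ as a function of a matrix.

\begin{lemma}\label{l:psi}
For $0<H\le1$ and $0<a<2$,
\[
\psi_H(a)=\frac{a^2}2\sum_{k\ge1}k^{2H}(1-a)^{k-1}>0,
\]
and $\psi_H(a)\sim\frac12\Gamma(2H+1)a^{1-2H}$ as $a\downarrow0$. Let $A_1\preceq A_2$ be symmetric, with spectra in $(0,2)$. Then $\psi_H(A_2)-\psi_H(A_1)$ is positive semidefinite for $H<1/2$, zero for $H=1/2$, and negative semidefinite for $H>1/2$. For $H\ne1/2$ it is definite whenever $A_2-A_1$ is.
\end{lemma}

We consider undirected networks, with or without a reference:

A5) Either (i) $\bar\gamma_{ij}=\bar\gamma_{ji}$ for all $i,j$; or (ii) $\bar\gamma_{1j}=0$ for all $j$, and $\bar\gamma_{ij}=\bar\gamma_{ji}$ for $i,j\ge2$.

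For $0<\eta<1$, the \emph{calibration time} is the first time at which every initial error has been reduced by the factor $\eta$:
\[
\mathcal T_h=\min\{t:\|\Pi(t,0)\|\le\eta\}.
\]
Take two networks with the same sensors and signal, both in the same case of A5). We call the second \emph{better connected} if
\begin{equation}\label{better}
\delta^{(1)}\bar\gamma^{(1)}_{ij}\le\delta^{(2)}\bar\gamma^{(2)}_{ij}\qquad\mbox{for all }i\ne j.
\end{equation}
This includes adding links, increasing weights, reducing outage probabilities and increasing the step size.

\begin{theorem}\label{t:main}
Let A1)--A3) and A5) be satisfied, let $d=0$, and let the signal follow S1) or S2). Then $h^{2H}\mathcal T_h$ converges in probability, as $h\to0$, to a (possibly random) limit $\tau^*\in(0,\infty)$. For $H\ne1/2$,
\begin{equation}\label{taustar}
\tau^*=\frac{\log(1/\eta)}{\lambda_{\min}\big(\mu_0(B_2^T\psi_H(A)B_2)\big)}.
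\end{equation}
If two networks satisfy these assumptions and the second is better connected, then w.p.1
\[
\tau^{*(2)}\le\tau^{*(1)}\;\;(H<\tfrac12),\qquad
\tau^{*(2)}=\tau^{*(1)}\;\;(H=\tfrac12),\qquad
\tau^{*(2)}\ge\tau^{*(1)}\;\;(H>\tfrac12).
\]
Both inequalities are strict if the links on which (\ref{better}) is strict connect all $n$ nodes.
\end{theorem}
{\bf Proof:} In case (i), $\pi=\one/n$. In case (ii), $\pi$ is the first coordinate vector and $\mathcal E=\{\theta:\theta_1=0\}$. In both cases $\mathcal S(x)$ is orthogonal to $\mathcal F(x)$. Thus $P$ is symmetric, $P'P-PP'$ is skew-symmetric, $U$ is orthogonal, and $B_1=B_2^T$. By Lemma~\ref{l:geo}, $B_2$ is injective and is the same for the two networks. By A5), $A(x)$ is symmetric, and
\begin{equation}\label{form}
p^TA(x)p=\delta\sum_{i>j}\bar\gamma_{ij}(z_i-z_j)^2,\qquad z=Y(x)U(x)p.
\end{equation}
Its spectrum lies in $(0,2)$ by Lemma~\ref{l:fast}. Lemma~\ref{l:psi} and compactness give $G=B_2^T\psi_H(A)B_2\succeq cI$ on $\mathcal J$. Therefore
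\[
\|S(\tau_2)\|\le\|S(\tau_1)\|\exp\Big(-c\int_{\tau_1}^{\tau_2}\mu_s(\mathcal J)ds\Big),\qquad\tau_1\le\tau_2.
\]
The masses are positive and their integral diverges; for $H=1/2$ this follows from the ergodic theorem. Hence $\|S(\tau)\|$ decreases continuously and strictly from one to zero. Define $\tau^*$ by $\|S(\tau^*)\|=\eta$.

We have $\|\Pi(t,0)\|=\|\hat\Pi(t)\|\ge\|P_0\hat\Pi(t)\|$. Pass to a subsequence along which the limits of Theorem~\ref{t:limit} hold w.p.1 for all rational $\tau_0$. The uniform limit gives $\liminf h^{2H}\mathcal T_h\ge\tau^*$. The two limits at rational $\tau_0>\tau^*$ give $\limsup h^{2H}\mathcal T_h\le\tau^*$. This proves convergence in probability. For $H\ne1/2$ we have $\mu_\tau=\mu_0$, so $S(\tau)=e^{-\tau\mu_0(G)}$, which gives (\ref{taustar}).

For $H=1/2$, the matrix $G=\frac12B_2^TB_2$ is the same for both networks. For $H\ne1/2$, (\ref{better}) and (\ref{form}) give $A^{(1)}(x)\preceq A^{(2)}(x)$, and the inequalities follow from Lemma~\ref{l:psi} and (\ref{taustar}). Suppose finally that the strengthened links connect all nodes. Then $p^T(A^{(2)}-A^{(1)})p=0$ forces $z\in\mathbb R\one$, so $U(x)p\in\mathcal S(x)\cap\mathcal F(x)=\{0\}$. The inequalities are therefore strict. \QED

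\textbf{Remark 2} The size of the effect follows from (\ref{taustar}). Let $\lambda_-$ and $\lambda_+$ be the smallest and the largest nonzero eigenvalue of $\bar L$. The ordered eigenvalues of $A(x)$ are those of $\delta\bar L$ multiplied by factors in $[1,\max_ir_i^2]$, by the min-max principle. Suppose that A3) holds with $1/2$ in place of $1$. Then they lie in $(0,1]$, where $\psi_H(a)$ is comparable to $a^{1-2H}$. Consequently, $\tau^*\mu_0(\mathcal J)/\log(1/\eta)$ is comparable to $(\delta\lambda_-)^{-(1-2H)}$ for $H<1/2$. For $H>1/2$ it lies between $c(\delta\lambda_-)^{2H-1}$ and $C(\delta\lambda_+)^{2H-1}$. These constants depend on the sensors, $\mathcal J$ and $H$, but not on the links or on $\delta$.

\textbf{Remark 3} The order of limits matters. Here $h\to0$ for a fixed network, and no uniformity in the network is claimed. In particular, for a fixed $h$ one cannot gain indefinitely by weakening the links. The discussion in \cite[Section 4.3]{ssj} concerns fixed signal statistics and vanishing step sizes, and is not contradicted.

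\subsection{Periodic Signals and Instrumental Variables}

For periodic signals the limit equation also determines the rate as $t\to\infty$ at a fixed small $h$. With $\kappa_k=1$, formula (\ref{psi}) becomes
\begin{equation}\label{psid}
\psi(a)=\frac1a-\frac12-d.
\end{equation}
For $d\ge1$ this can be negative, so that high connectivity causes instability.

\begin{corollary}\label{c:per}
Let A1)--A3) be satisfied without outages, and let the signal follow S2) with $h=1/m$, $m$ an integer. Then, as $m\to\infty$,
\[
\lim_{t\to\infty}\frac1t\log\|\Pi(t,0)\|=-h^2\Big(\min_i{\rm Re}\,\lambda_i(\mu_0(G))+o(1)\Big).
\]
If, in addition, A5) holds, $d\ge1$ and $\delta\lambda_->2/(2d+1)$, then the instrumental variable algorithm is exponentially unstable for all large $m$. The gradient algorithm with the same step size and network is exponentially stable for all large $m$.
\end{corollary}
{\bf Proof:} The recursion has period $m$. Hence the limit on the left is $h^2$ times the logarithm of the spectral radius of $\Pi(m^2,0)$. By Theorem~\ref{t:limit} with $\tau_0=1$, this operator converges to one similar to ${\rm diag}\{e^{-\mu_0(G)},0\}$. The formula follows from continuity of the spectral radius. Under A5), $A(x)\succeq\delta\lambda_-I$ because $r_i\ge1$. By (\ref{psid}), the stated condition makes $G=B_2^T\psi(A)B_2$ negative definite. For $d=0$ it is positive definite. \QED

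\section{Macro Calibration with a Reference Sensor}

When one sensor is a reference, the limit equation can be written explicitly on any directed graph. Let $\gamma_{1j}(t)=0$ for all $j$. Then A2) follows from A1), and $\theta^*$ gives every sensor the characteristic of sensor 1. Write $\tilde\theta_i=[\tilde a_i\;\;\tilde b_i]^T$.

\begin{corollary}\label{c:ref}
Let node 1 be a reference, let A1) and A3) be satisfied, let $d=0$, and let the signal follow S1) with $H=1/2$. Then, for every initial state, $i\ge2$ and $\tau>0$,
\[
|\tilde\theta_i(\lfloor\tau/h\rfloor)|\to
\frac{|\tilde a_i(0)-y_i(x(0))\tilde b_i(0)|}{r_i(x(0))}
\exp\Big(-\frac12\int_0^\tau\frac{\alpha_i^2\chi'(Z(s))^2}{r_i(\chi(Z(s)))^4}\,ds\Big)
\]
in probability as $h\to0$.
\end{corollary}
{\bf Proof:} For $i\ge2$ put $u_i=[y_i\;\;1]^T/r_i$ and $u_i^\perp=[1\;\;{-y_i}]^T/r_i$. These vectors form orthonormal bases of $\mathcal F(x)$ and $\mathcal S(x)$, respectively. With $\Omega_i=\alpha_i/r_i^2$ we have $u_i'=\Omega_iu_i^\perp$ and $(u_i^\perp)'=-\Omega_iu_i$. It follows that $U(x)$ rotates the bases at $x^\circ$ into the bases at $x$. In these bases $B_1=B_2=-\Omega$, where $\Omega={\rm diag}\{\Omega_i\}$. Thus, for any signal satisfying A4),
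\[
G=\Omega\,\psi(\delta R_2\bar L_{22}R_2)\,\Omega,\qquad R_2={\rm diag}\{r_2,\dots,r_n\}.
\]
For $H=1/2$ and $d=0$ this is the diagonal matrix $\Omega^2/2$, and Theorem~\ref{t:limit} gives the result. \QED

The integral in the exponent is the quadratic variation of the arctangent of the sensor's own reading. The limit does not involve the graph, the weights, the step size or the outage probabilities. A sensor at the end of a long and unreliable chain calibrates, to leading order in $h$, exactly as fast as it would next to the reference.

\section{Examples}

The following comparisons use model S2) and follow from the formulas above. In the first two, $d=0$ and the sensors are arbitrary.

\emph{Ring and complete graph.} Take $n\ge4$ nodes, unit weights, and a common step size that satisfies A3) for the complete graph. The Laplacians satisfy $\bar L_{\rm ring}\preceq(4/n)\bar L_{\rm comp}$, and by (\ref{form}) so do the matrices $A$. Therefore
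\[
A_{\rm ring}^{-1}-\tfrac12I\succeq\tfrac n4\big(A_{\rm comp}^{-1}-\tfrac12I\big).
\]
By (\ref{taustar}), the limiting calibration time of the complete graph is at least $n/4$ times that of the ring.

\emph{Packet losses.} Take a lossless undirected network satisfying A1) and A3). Let each link now work, in both directions together, with probability $\sigma\in(0,1)$. This replaces $A$ by $\sigma A$. The same calculation shows that $\tau^*$ is multiplied by at most $\sigma$. Losing nine packets out of ten makes calibration at least ten times faster in the limit.

\emph{Instability.} Take the complete graph with unit weights, $\delta=3/(4n)$, and $|y_i(x)|\le1/2$ on $\mathcal J$. Then A3) holds and $\delta\lambda_-=3/4>2/3$. By Corollary~\ref{c:per}, the instrumental variable algorithm with any fixed $d\ge1$ is unstable for all sufficiently small $h=1/m$.

\section{Conclusion}

Under A1)--A3), the gradient calibration algorithm always synchronizes the outputs, but it calibrates from every initial time and state only if the signal has infinite quadratic variation, and this condition is also sufficient. For the finely sampled signals considered here, the network acts through the function $\psi_H$ of its weighted Laplacian. On undirected networks, connectivity helps below the Brownian value $H=1/2$, is irrelevant at that value, and harms above it.

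Three cases are not covered: additive noise, outages that violate A2), and networks that grow as the sampling period shrinks. The last would describe the crossover between the present regime and that of \cite{ssj}, and hence the best connectivity for a given sampling rate.

\section{Appendix}

\subsection{Proof of Lemma 1}

a) Let $\mathcal I(\theta)=\sum_i\pi_iM_i^{-T}\theta_i$. If $M_i\theta_i=\rho$ for all $i$, then $\mathcal I(\theta)=\sum_i\pi_i(M_iM_i^T)^{-1}\rho$, and the matrix in this expression is positive definite. Thus $\mathcal I$ is a bijection from $\mathcal C$ onto $\mathbb R^2$, which gives the direct sum. On $\mathcal C$ all outputs agree, so the update vanishes. Since $[y_i(x)\;\;1]^T=M_i^T[x\;\;1]^T$, we have
\[
\mathcal I(Y(x)^Tv)=(\pi^Tv)[x\;\;1]^T.
\]
Hence $\mathcal F(x)\subset\mathcal E$, and by A2) every update belongs to $\mathcal E$.

b) If $Y^Tv\in\mathcal S\cap\mathcal F$, then $R^2v=k\one$ for some $k$. The condition $\pi^Tv=0$ forces $k=0$. For $\theta\in\mathcal E$ put
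\[
k=\frac{\pi^TR^{-2}Y\theta}{\pi^TR^{-2}\one},\qquad v=R^{-2}(Y\theta-k\one).
\]
Then $\pi^Tv=0$ and $Y(\theta-Y^Tv)=k\one$. This proves the decomposition and gives the formula $P\theta=\theta-Y^Tv$. The statements about $T_t$ follow from $L(t)\one=0$ and A2).

c) Differentiating $\bar LY(x)P(x)=0$ gives $\bar LY'P+\bar LYP'=0$. If $\theta\in\mathcal S(x)$ and $P'(x)\theta=0$, then $\bar LY'\theta=0$, so all equivalent gains agree. The outputs agree as well, and hence so do the offsets. Thus $\theta\in\mathcal C\cap\mathcal E=\{0\}$.

\subsection{Proof of Lemma 2}

Fix $x$. The map $p\mapsto z=YUp$ is a bijection from $\mathcal F(x^\circ)$ onto $\{z:\pi^TR^{-2}z=0\}$. This space is a complement of $\mathbb R\one$, so $\osc$ is a norm on it. The map transforms $N_t$ into $I-\delta R^2L(t)$, which proves the statement about eigenvalues.

By A3), the matrices $I-\delta R^2L(t)$ are stochastic with positive diagonals. They do not increase $\osc$. A product containing every possible value once has a positive entry for every link of $\bar L$. Its $(n-1)$th power therefore has a positive column, and contracts $\osc$ strictly. This finite sequence of values has positive probability. Hence $E\{\|N_k\cdots N_1\|^2\}\to0$.

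It follows that the operator $\mathcal K_x:\Lambda\mapsto E\{N_t^T\Lambda N_t\}$ has spectral radius less than one. Put
\[
\Lambda(x)=({\rm id}-\mathcal K_x)^{-1}I=\sum_{k\ge0}\mathcal K_x^kI.
\]
This matrix is smooth in $x$, satisfies $I\preceq\Lambda(x)\preceq CI$ on $\mathcal J$, and gives $E\{|N_tp|_x^2\}=|p|_x^2-|p|^2$. The required $\varrho$ therefore exists. The bound on $\bar N^k$ follows from Jensen's inequality.

\subsection{Proof of Lemma 3}

Since $Y$ is affine in $x$, we can write (\ref{comp}) as
\[
\tilde\theta(t+1)=(T_t+D_tJ_t)\tilde\theta(t),\qquad J_t=\delta Y'^TL(t)Y.
\]
The operator $J_t$ maps into $\mathcal E$ and vanishes on $\mathcal S$. Differentiating $P(x)Y(x)^TL(t)=0$ gives $PJ_t=-P'(I-T_t)$. By (\ref{blocks}), the components of $U(x(t))^{-1}\tilde\theta(t+1)$ are therefore
\begin{equation}\label{hat}
\hat q=q_t-D_tB_1(I-N_t)p_t,\qquad\hat p=N_tp_t+O(|D_t||p_t|).
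\end{equation}
Next,
\[
K=U^{-1}U'=\begin{bmatrix}0&-B_1\\B_2&0\end{bmatrix},
\]
and Taylor's formula gives
\[
U(x+\Delta)^{-1}U(x)=I-\Delta K+\tfrac12\Delta^2(K^2-K')+O(|\Delta|^3).
\]
Here $K'$ has zero diagonal blocks and $K^2=-{\rm diag}\{B_1B_2,B_2B_1\}$. Apply this matrix, with $\Delta=\Delta_t$, to (\ref{hat}). Since $|\Delta_t|,|D_t|\le\varepsilon_t\le C$, we obtain (\ref{slow}) and (\ref{fast}).

\subsection{Proof of Lemma 4}

Smoothness of $\Lambda$ gives $|p|_{x(t+1)}\le(1+C\varepsilon_t)|p|_{x(t)}$. Since $N_t$ is independent of $p_t$, Lemmas 2 and 3 give (\ref{step}). For $V_t=\phi_t^2+\|q_t\|_2^2$ it follows that
\begin{align*}
V_{t+1}&\le V_t-(1-\varrho^2)\phi_t^2+C\varepsilon_t\phi_tV_t^{1/2}+C\varepsilon_t^2V_t\\
&\le(1+C\varepsilon_t^2)V_t-\tfrac12(1-\varrho^2)\phi_t^2.
\end{align*}
With $\Sigma=\sum_{u=t_0}^{t-1}\varepsilon_u^2$, iteration yields $\max_uV_u+\sum_u\phi_u^2\le Ce^{C\Sigma}$. Finally, by (\ref{step}) and the Cauchy--Schwarz inequality,
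\[
\Big\|\max_u|q_u|\Big\|_2\le1+\sum_u\|q_{u+1}-q_u\|_2\le1+C(\Sigma^{1/2}+\Sigma)e^{C\Sigma}.
\]
This proves (\ref{apriori}).

\subsection{Proof of Lemma 5}

In model S2), $\Delta_t=O(h)$ and, uniformly in $t\ge k$,
\[
\varphi(x(t))\Delta_t\Delta_{t-k}=h\int_{ht}^{h(t+1)}\varphi(X(u))X'(u)^2du+o(h^2).
\]
Summing $\lfloor\tau/h^2\rfloor$ terms and using periodicity gives the claim.

In model S1), $E\{\Delta_t^4\}\le Ch^{4H}$. A union bound over $O(h^{-2H})$ times shows that the largest increment tends to zero in probability. For the second limit, we may extend $x(t)=\chi(Z(ht))$ to all integers, since this changes at most $k$ terms, each tending to zero. The sequence
\[
\Xi_t=h^{-2H}\varphi(x(t))\Delta_t\Delta_{t-k}-\frac{\kappa_k}{h}\int_{ht}^{h(t+1)}\hat\varphi(Z(u))du
\]
is stationary, and is bounded in $L^1$ uniformly in small $h$. Put $\zeta_t^h=h^{-H}(Z(ht+h)-Z(ht))$. For fixed $t$, Taylor's formula and continuity give
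\[
\Xi_t-\hat\varphi(Z(0))(\zeta_t^h\zeta_{t-k}^h-\kappa_k)\to0\quad\mbox{in }L^1.
\]
The covariances of the Gaussian sequence $\zeta^h$ converge to (\ref{kappa}), which are those of fractional Gaussian noise $\zeta$ \cite{mvn}. Hence, for fixed $m$,
\[
\limsup_{h\to0}E\Big|\frac1m\sum_{t=0}^{m-1}\Xi_t\Big|\le\sup|\hat\varphi|\;E\Big|\frac1m\sum_{t=0}^{m-1}\zeta_t\zeta_{t-k}-\kappa_k\Big|.
\]
A stationary Gaussian process whose covariance tends to zero is ergodic, so the right side tends to zero as $m\to\infty$. Splitting time into blocks of length $m$, we conclude that $h^{2H}\sum_{0\le t<t_h(\tau)}\Xi_t\to0$ in $L^1$.

The sum in A4) therefore has the same limit as
\[
\kappa_kh^{2H-1}\int_0^{ht_h(\tau)}\hat\varphi(Z(u))du,\qquad ht_h(\tau)\sim\tau h^{1-2H}.
\]
The upper limit of integration tends to $0$, $\tau$ or $\infty$ according as $H<1/2$, $H=1/2$ or $H>1/2$. Continuity of $Z$ settles the first two cases, and ergodicity of $Z$ settles the third.

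\subsection{Proof of Lemma 6}

Put $w=1-a$, so that $\psi_H(a)=\frac12+\sum_{k\ge1}\kappa_kw^k$. Inserting (\ref{kappa}) and collecting the coefficients of $k^{2H}$ gives the stated series. Comparison with $\int_0^\infty s^{2H}e^{-as}ds$ gives its asymptotics. As $\kappa_k$ is a correlation sequence, it has a spectral probability measure $\nu$, and
\[
2\psi_H(a)=\int\frac{1-w^2}{|1-we^{i\omega}|^2}\,\nu(d\omega)>0.
\]

The order statements are immediate for $\psi_{1/2}=1/2$. They also hold for $\psi_1(a)=1/a-1/2$, because inversion reverses the order of positive definite matrices, and reverses strict inequalities as well. For the remaining $H$ and $k\ge0$, use
\[
\Gamma(-2H)k^{2H}=\int_0^\infty(e^{-ks}-1)s^{-1-2H}ds\qquad(0<H<\tfrac12),
\]
and the same identity with $e^{-ks}-1+ks$ in the integrand for $\frac12<H<1$. Taking second differences in $k$ gives, in both cases,
\[
\kappa_k=\frac1{2\Gamma(-2H)}\int_0^\infty e^{-(k-1)s}(1-e^{-s})^2s^{-1-2H}ds,\qquad k\ge1.
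\]
For symmetric $A$ with spectrum in $(0,2)$ and $N=I-A$, we can sum the geometric series:
\[
\psi_H(A)=\frac12I+\frac1{2\Gamma(-2H)}\int_0^\infty e^s\big[(I-e^{-s}N)^{-1}-I\big](1-e^{-s})^2s^{-1-2H}ds.
\]
The matrix $I-e^{-s}N$ is positive definite and increases with $A$. Hence the integrand decreases with $A$, and does so strictly if $A$ increases strictly. Since $\Gamma(-2H)$ is negative for $0<H<\frac12$ and positive for $\frac12<H<1$, the lemma follows.

\end{document}
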